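# What Can the π-Limit Afford? An Exact Risk Staircase for Deep ∞-Width Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The π-limit (Yang et al., 2022) makes deep feature learning computable at infinite width by projecting gradients onto a Gaussian subspace of rank $r$. We ask how much weight norm it needs to imitate one ordinary layer of $d$ neurons when $r$ is unlimited. An unprojected network does this exactly with a product of layer norms equal to $d$. For the π-limit with $L$ hidden layers and norm product $d^\kappa$, we determine the limiting optimal risk on Gaussian inputs for every $\kappa>1/2$ with $2\kappa\notin\mathbb Z$. It equals the risk of polynomial regression whose degree is the largest product of $L$ positive integers with sum at most $2\kappa-1$. The formula is the same for every nonlinear 1-Lipschitz activation, and the lower bound holds for every Lipschitz teacher. In particular, even with the best depth, imitating a relu layer to error $\varepsilon$ costs $d^{\log_3(1/\varepsilon)+O(1)}$.

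| $s=\lfloor 2\kappa\rfloor-1$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| degree, $L=1$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| degree, $L=2$ | 0 | 1 | 2 | 4 | 6 | 9 | 12 | 16 |
| degree, $L=3$ | 0 | 0 | 1 | 2 | 4 | 8 | 12 | 18 |
| degree, best depth | 1 | 2 | 3 | 4 | 6 | 9 | 12 | 18 |
| relu risk, best depth | .0908 | .0113 | .0113 | .0046 | .0026 | .0018 | .0010 | .0005 |

Table 1: **The staircase of Theorem 3.3.** An unprojected relu network has risk 0 in every column.

## 1 Introduction

The μ-limit (Yang and Hu, 2020) describes wide networks that learn features, but it is difficult to evaluate. Yang et al. (2022) obtain a tractable alternative, the π-limit, by confining all preactivations to the span of $r$ fixed Gaussian vectors. They expect the two limits to perform similarly once $r$ is large, and their experiments agree with this.

However, the projection has an effect that persists at every $r$. Each layer of the π-limit is a rotation-invariant kernel machine, so it has no preferred axes along which to apply a nonlinearity. Learned features can supply one axis cheaply, but an ordinary layer uses $d$ of them at once. How much does the π-limit have to pay to do the same?

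**Contributions** We answer this exactly as $d\to\infty$. Let *cost* denote the product of the layers' norms (Definition 3.1). For a teacher that applies a function $\psi$ to each input coordinate,

$$\begin{array}{c}\text{best π-limit of any rank,}\\ L\text{ hidden layers, cost } d^\kappa\end{array}\ \xrightarrow{\ d\to\infty\ }\ \begin{array}{c}\text{best polynomial of degree}\\ \max\{k_1\cdots k_L:\ k_1+\cdots+k_L\le 2\kappa-1\}\end{array}\qquad(\star)$$

in the sense that the risks agree. Staircases of this kind are known for fixed kernels (Ghorbani et al., 2021). In $(\star)$, every layer may adapt to the teacher. The lower bound covers all Lipschitz teachers and all depths, including depths that grow with $d$. It concerns what the π-limit can represent, so it applies to any training method that stays within the cost.

## 2 Why Should One Layer Be Expensive? An Example

Let $\xi\sim\mathcal N(0,I_d)$. A μ-net of width $n$ with one hidden layer computes $n^{-1/2}w^2\phi(\sqrt n\,w^1\xi)$. With $n=d$, $w^1=I/\sqrt d$ and $w^2=\sqrt d\,I$, this equals $\phi(\xi)$, and $\|w^1\|_F\|w^2\|_F=d$. Duplicating neurons preserves both norms, so the same holds at arbitrarily large width.

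Now consider a π-limit whose first layer produces $g=\xi/\sqrt d$. Its next layer can apply a degree-$k$ form to $g$, at a price proportional to the Frobenius norm of the coefficients. To produce the normalized features $\xi_j^k/\sqrt d$ for all $j$, it needs $d$ coefficients of size $d^{(k-1)/2}$, which costs $d^{k/2}$. Undoing the normalization at the output costs another $\sqrt d$. Stacking such layers therefore gives

$$\text{degree }k_1\cdots k_L\quad\text{at cost}\quad d^{(1+k_1+\cdots+k_L)/2}.$$

It is far less clear that nothing better is possible, because a cheap π-limit need not resemble any low-degree polynomial. For relu and $r=1$, a single row computes $\sqrt d\,\mathrm{relu}(\xi_1)$ exactly, at cost $O(\sqrt d)$. A lower bound has to allow such behavior in a few directions, which may even depend on the input, and rule it out in $d$ directions at once.

## 3 Answer: A Staircase

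### 3.1 The π-Limit and Its Cost

Throughout, $\phi$ is 1-Lipschitz and not affine, and $\xi\sim\mathcal N(0,I_d)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the Gaussian $L^2$ norm.

We take the forward pass of Yang et al. (2022, Theorem A.1) as our definition. With $\omega\sim\mathcal N(0,I_r)$, a π-limit with $L\ge1$ hidden layers is the function $f=g^{L+1}$ given by

$$g^1=A^{1\top}\xi+\beta^1,\qquad g^l=\mathbb E_\omega\big[v^l(\omega)\,\phi(\omega\cdot g^{l-1})\big]+\beta^l,\qquad v^l(\omega)=A^{l\top}\phi(B^l\omega).\tag{1}$$

The matrices $A^l,B^l$ may have any finite number of rows. By the law of large numbers, the norms of the finite π-net's weights and biases converge to $|A^1|$, $\|v^l\|$ and $|\beta^l|$.

**Definition 3.1 (Cost).** Let $R_1=\max(1,|A^1|,|\beta^1|)$ and $R_l=\max(1,\|v^l\|,|\beta^l|)$ for $l\ge2$. The *cost* of the π-limit is $\prod_{l=1}^{L+1}R_l$.

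For an integer $s\ge0$, let

$$D(s,L)=\max\{k_1\cdots k_L:\ k_l\in\mathbb Z_{\ge1},\ k_1+\cdots+k_L\le s\},$$

with $D(s,L)=0$ if $s<L$. For a square-integrable map $h$, let $h_k$ be its degree-$k$ Hermite component, and let $h_{>D}=\sum_{k>D}h_k$. Thus $\|h_{>D}\|^2$ is the risk of the best polynomial of degree at most $D$.

### 3.2 The Limiting Risk

**Theorem 3.2 (Polynomial Barrier).** *Fix an integer $s\ge0$ and $\kappa<(s+2)/2$. For each $d$, let $h:\mathbb R^d\to\mathbb R^{d_{\rm out}}$ have Lipschitz constant $O(1)$, and let $f$ be a π-limit of cost at most $d^\kappa$. The output dimension, rank, number of rows and depth $L$ may depend arbitrarily on $d$. Then*

$$\mathbb E|f(\xi)-h(\xi)|^2\ \ge\ \|h_{>D(s,L)}\|^2-o(d).$$

The teacher can be any ordinary network of fixed depth with Lipschitz activations and bounded spectral norms. For a single coordinatewise layer, the bound is attained.

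**Theorem 3.3 (Exact Risk).** *Let $\psi:\mathbb R\to\mathbb R$ be square-integrable under the Gaussian measure. Fix integers $s\ge0$ and $L\ge1$, and let $(s+1)/2<\kappa<(s+2)/2$. Then*

$$\lim_{d\to\infty}\ \inf_f\ \frac1d\sum_{j=1}^d\mathbb E\big(f_j(\xi)-\psi(\xi_j)\big)^2=\|\psi_{>D(s,L)}\|^2,$$

*where $f$ ranges over π-limits of any rank with $L$ hidden layers and cost at most $d^\kappa$. If the infimum also ranges over all depths, the same holds with $D(s)=\max_L D(s,L)$.*

### 3.3 Why Feature Learning Cannot Do Better

Section 2 showed that one polynomial cannot describe a π-limit. We use a list of polynomials, and let the input choose among them.

**Definition 3.4 (Profile).** A sequence of maps $g(\xi)$, indexed by $d$, has *profile* $e_0\ge\cdots\ge e_D>0$ if the following holds for each $m\le D$. There is a list of $e^{o(d)}$ polynomial maps of degree at most $m$ such that, with probability $1-o(1)$, some $p$ in the list satisfies $|p(\xi)-g(\xi)|\le e_m$. The numbers $e_m$ may depend on $d$.

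**Passing Through a Layer** A layer can multiply degrees by $k$, but the terms that do so shrink by almost $d^{-k/2}$. This holds for whatever features the earlier layers have learned.

**Proposition 3.5.** *Fix $D$, $B>0$ and $0<\theta<1/2$. Suppose $g$ has profile $(e_m)$ with $e_D\ge d^{-B}$, and $|g|\le d^B$ with probability $1-o(1)$. If $R\ge\max(1,\|v\|)$, then $\mathbb E_\omega[v(\omega)\phi(\omega\cdot g)]+\beta$ has profile*

$$e'_m=3R\sum_{k\ge1}d^{-\theta k}\,e_{\lfloor m/k\rfloor}.$$

The proof Taylor expands the layer around random *complex* points. In complex Gaussian variables, the size of a degree-$k$ form is determined by its Frobenius norm, with no trace terms. This is why the rank $r$ never appears.

**Choosing from a List** On a Lipschitz teacher, a subexponential list is no better than the best single polynomial.

**Proposition 3.6.** *For every $D$ and $\varepsilon>0$ there is $c>0$ such that, for all large $d$, every 1-Lipschitz $h$ and every polynomial map $p$ of degree at most $D$ satisfy*

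$$\Pr\Big[\,|p(\xi)-h(\xi)|\le\|h_{>D}\|-\varepsilon\sqrt d\,\Big]\le e^{-cd}.$$

No bound on the coefficients of $p$ is assumed. Theorem 3.2 follows by iterating Proposition 3.5 and taking a union bound in Proposition 3.6. All proofs are in Appendix A.

## 4 Consequences

**Effect of $r$** Take $\psi=\phi$, which a μ-net represents at cost $d$. At cost $d^{1.49}$, no π-limit of any rank or depth asymptotically beats linear regression. Since $\phi$ is not a polynomial, the limiting risk stays positive at every polynomial cost.

**Effect of Depth** A product of positive integers with sum $s\ge2$ is maximized by using 3s and at most two 2s. So the best degree is $D(s)=\Theta(3^{s/3})$, and it is reached with about $s/3$ layers, nearly all of them cubic.

**The Price of a Relu Layer** The squared Hermite coefficients of relu are $\frac1{2\pi}$ in degree 0, $\frac14$ in degree 1, and

$$\frac{1}{2\pi}\binom{2i}{i}\frac{4^{-i}}{(2i+1)(2i+2)}\quad\text{in degree }2i+2,\quad i\ge0.$$

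The others vanish. Their tail beyond degree $D\ge1$ is $\Theta(D^{-3/2})$, so the limiting risk at the best depth is $\Theta(3^{-\kappa})$. For fixed $\varepsilon$ and $d\to\infty$, the cost of risk $\varepsilon$ is therefore $d^{\log_3(1/\varepsilon)+O(1)}$.

**Training Time** Consider π-SGD with learning rate $\eta$ and gradients clipped at norm $\gamma$ (Yang et al., 2022, Appendix A.5). Each step increases each $R_l$ by at most $\eta\gamma$, whatever the loss and batch size. Suppose the depth is fixed, and the initial cost and $\eta\gamma$ are polynomial in $d$. Then polynomially many steps cannot drive the risk on $\phi(\xi)$ to zero.

## 5 Related Works

The closest result is the staircase of Ghorbani et al. (2021). They show that random features, neural tangent models and rotation-invariant kernels reduce to polynomial regression, with a degree set by the number of neurons or samples. Yehudai and Shamir (2019) show that random features cannot efficiently approximate a single neuron, and Bietti and Bach (2021) show that depth does not improve the approximation properties of relu kernels. All three fix the features before seeing the teacher. The π-limit escapes these bounds, as the rank-1 example in Section 2 shows. We know of no earlier exact staircase for a deep model in which every layer adapts.

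Compositions of kernel machines also appear in deep kernel learning (Bohn et al., 2019) and in infinite networks with bottlenecks (Littwin et al., 2021). These works study representer theorems and training dynamics, respectively.

Products of Frobenius norms are a standard capacity measure (Neyshabur et al., 2015). Golowich et al. (2018) observed that bounding such a product forces a very deep network to be nearly of low rank, which is related to the zeros in Table 1. Parkinson et al. (2024) separate depths 2 and 3 by norm for unprojected networks. Size separations at larger constant depths face circuit complexity barriers (Vardi and Shamir, 2020), which Safran (2026) avoids by using inputs of superpolynomial magnitude. Ren et al. (2026) separate constant from logarithmic depth. These works give separations, whereas Theorem 3.3 gives the limiting risk and the location of every jump.

Two ingredients of our proofs are borrowed. Covering by shifting a Gaussian measure comes from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991), and Latała (2006) applied it to multilinear forms. Finding grids inside dense sets goes back to Erdős (1964). Its use against low-degree polynomials follows multiparty communication lower bounds (Håstad and Goldmann, 1991; Babai et al., 1992).

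## 6 Conclusion

The projection behind the π-limit has a price that no rank removes. When a teacher is nonlinear in $d$ directions at once, learned features gain exactly what composing polynomial kernels gains.

Several questions remain. We have not determined the risk at the jumps $2\kappa\in\mathbb Z$. Our lower bound needs many outputs, and it says nothing about scalar teachers. Finally, our constructions are representations: we have not shown that π-SGD attains the staircase, or that unprojected SGD finds the μ-net of Section 2.

## A Proofs

### A.1 Preliminaries

We use three standard Gaussian facts.

1. If $\xi,\xi'$ are standard Gaussian vectors with cross-covariance $cI$, then $\mathbb E\,h(\xi)\cdot h(\xi')=\sum_kc^k\|h_k\|^2$.
2. The Poincaré inequality states that $\|h_{>0}\|^2\le\mathbb E|Dh|^2$. The right side is at most $d$ for a 1-Lipschitz map on $\mathbb R^d$.
3. A real 1-Lipschitz function $Z$ of a standard Gaussian vector has variance at most 1, and $\Pr[Z\le\mathbb EZ-t]\le e^{-t^2/2}$.

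Let $F(g)=\mathbb E_\omega[v(\omega)\phi(\omega\cdot g)]$ with $v\in L^2$. Cauchy–Schwarz gives

$$|F(g)-F(g')|\le\|v\|\,|g-g'|,\qquad|F(g)|\le\|v\|\,(|\phi(0)|+|g|).\tag{2}$$

Expand $\phi(\tau z)=\sum_k\hat\phi_k(\tau)H_k(z)$ in orthonormal Hermite polynomials. Each $\hat\phi_k$ is 1-Lipschitz in $\tau$. For unit vectors $x$, the correspondence $x^{\otimes k}\mapsto H_k(\omega\cdot x)$ extends to an isometry from symmetric $k$-tensors onto the $k$th Hermite space. So $v$ corresponds to a sequence of vector-valued symmetric tensors $W_k$, and for $|x|=1$,

$$F(\tau x)=\sum_{k\ge0}\hat\phi_k(\tau)\,W_k[x^{\otimes k}],\qquad\sum_k|W_k|^2=\|v\|^2,\qquad\sum_kk\,\hat\phi_k(\tau)^2\le\tau^2.\tag{3}$$

The last bound holds because the sum equals $\tau^2\,\mathbb E\,\phi'(\tau z)^2$.

### A.2 Taylor Expansion at a Random Complex Point

**Lemma A.1.** *Let $G$ be a polynomial map on a Euclidean space $E$. Let $q_0,\dots,q_m:\mathbb R^d\to E$ be polynomial maps with $\deg q_j\le j$. Let $\rho\ge\epsilon_0\ge\cdots\ge\epsilon_m>0$ and $\alpha>0$. There is a random polynomial map $P$ of degree at most $m$ with the following property. Suppose $\xi\in\mathbb R^d$ and $u\in E$ satisfy*

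$$|q_j(\xi)-u|\le\epsilon_j\ \text{ for all }j,\qquad|D^kG(u)|\le A\sqrt{k!}\,\lambda^k\ \text{ for all }k\ge1.$$

*Then, with probability at least $\frac12e^{-8(m+1)/\alpha^2}$,*

$$|P(\xi)-G(u)|\le\frac{2A}{\rho}\sum_{k\ge1}\big(2\sqrt{m+1}\,\alpha\lambda\rho\big)^k\,\epsilon_{\lfloor m/k\rfloor}.\tag{4}$$

*Proof.* Put $u_j=q_j(\xi)-q_{j-1}(\xi)$ for $1\le j\le m$, and $u_{m+1}=u-q_m(\xi)$. Then $u=q_0+\sum_ju_j$, where $q_0$ is constant, and $|u_j|\le2\epsilon_{j-1}$.

Let $\sigma_j=\alpha\epsilon_{j-1}$. Draw $y_1,\dots,y_{m+1}$ independently from the complexification of $E$, with densities proportional to $e^{-|y_j|^2/\sigma_j^2}$. With $\Lambda=\{\mathbf k\in\mathbb Z_{\ge0}^{m+1}:\sum_jjk_j\le m\}$, define

$$P(\xi)=\operatorname{Re}\sum_{\mathbf k\in\Lambda}\frac1{\mathbf k!}\,D^{|\mathbf k|}G\Big(q_0+\sum_jy_j\Big)\Big[\bigotimes_j(u_j-y_j)^{\otimes k_j}\Big],$$

where $|\mathbf k|=\sum_jk_j$. Every $\mathbf k\in\Lambda$ has $k_{m+1}=0$. Hence $P$ does not involve $u$, and it has degree at most $m$ in $\xi$.

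First consider the shifted law $y_j=u_j+z_j$, where $z_j$ has the centered law above. The base point becomes $u+\sum_jz_j$. Expanding around $u$ turns the sum defining $P$ into

$$\sum_{\mathbf i}\frac{c_{\mathbf i}}{\mathbf i!}\,D^{|\mathbf i|}G(u)\Big[\bigotimes_jz_j^{\otimes i_j}\Big],\qquad c_{\mathbf i}=\sum_{\mathbf k\in\Lambda,\ \mathbf k\le\mathbf i}(-1)^{|\mathbf k|}\binom{\mathbf i}{\mathbf k}.$$

Here $c_0=1$ and $|c_{\mathbf i}|\le2^{|\mathbf i|}$. Since $\Lambda$ is closed downward, $c_{\mathbf i}=0$ for all nonzero $\mathbf i\in\Lambda$.

The law of each $z_j$ is invariant under multiplication by a phase, so terms with different $\mathbf i$ are orthogonal. For a symmetric tensor $V$, Wick's formula gives $\mathbb E|V[\bigotimes_jz_j^{\otimes i_j}]|^2=\mathbf i!\,\sigma^{2\mathbf i}|V|^2$. Under the shifted law, therefore,

$$\mathbb E|P(\xi)-G(u)|^2\le A^2\sum_{\mathbf i\notin\Lambda}(2\lambda)^{2|\mathbf i|}\,\frac{|\mathbf i|!}{\mathbf i!}\,\sigma^{2\mathbf i}.$$

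If $\mathbf i\notin\Lambda$ and $|\mathbf i|=k$, then $i_j>0$ for some $j>m/k$. Hence $\sigma^{\mathbf i}\le\alpha^k\rho^{k-1}\epsilon_{\lfloor m/k\rfloor}$. The multinomial coefficients with $|\mathbf i|=k$ sum to $(m+1)^k$. So the root mean square error is at most half the right side of (4), and (4) has shifted probability at least $3/4$.

Under the centered law, the likelihood ratio of the shifted law has second moment $\exp(2\sum_j|u_j|^2/\sigma_j^2)\le e^{8(m+1)/\alpha^2}$. By Cauchy–Schwarz, (4) has centered probability at least $\frac9{16}e^{-8(m+1)/\alpha^2}$. ∎

### A.3 Passing Through a Layer (Proposition 3.5)

By scaling and translation, assume $R=1$ and $\beta=0$. Fix $m\le D$, and put $\delta=d^{-2B-1}$. Call an error *negligible* if it is $O(\delta d^B)$. Such errors are $o(d^{-\theta}e_m)$.

Call $\xi$ *good* if $|g|\le d^B$ and the lists for $g$ contain $p_0,\dots,p_m$ with $\deg p_j\le j$ and $|p_j(\xi)-g|\le e_j$. This has probability $1-o(1)$. We describe an approximant for each good $\xi$, and then count the choices made.

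**Step 1: The Radius** If $|g|\le\delta$, the constant $F(0)$ has negligible error by (2). Otherwise put $x=g/|g|$, and round $|g|$ up to an integer power $\tau$ of $1+\delta^3$. There are $d^{O(1)}$ choices of $\tau$, and $F(g)-F(\tau x)$ is negligible.

For the $O(\log d)$ values $T=1,2,4,\ldots\le\delta^{-2}$, define

$$F_T(x)=\sum_{T\le k<2T}\hat\phi_k(\tau)W_k[x^{\otimes k}],\qquad A_T^2=\Big(\sum_{T\le k<2T}\hat\phi_k(\tau)^2\Big)\Big(\sum_{T\le k<2T}|W_k|^2\Big).$$

By (3) and Cauchy–Schwarz,

$$\sum_T\sqrt T\,A_T\le\tau,\tag{5}$$

and $F(\tau x)$ differs from $\hat\phi_0(\tau)W_0+\sum_TF_T(x)$ by at most $\tau\delta$, which is negligible. By (5), errors of $O(\delta A_T)$ in each block are also negligible in total.

**Step 2: Each Block Lives on Few Caps** Suppose unit vectors $c_1,\dots,c_M$ satisfy $|F_T(c_i)|>\delta A_T$, and $|c_i\cdot c_j|^T\le\delta^2/2$ for $i\ne j$. The Gram matrix of the vectors $\bigoplus_{T\le k<2T}\hat\phi_k(\tau)c_i^{\otimes k}$ has operator norm at most $(1+M\delta^2/2)\sum_{T\le k<2T}\hat\phi_k(\tau)^2$. Hence

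$$M\delta^2A_T^2<\sum_i|F_T(c_i)|^2\le A_T^2(1+M\delta^2/2),$$

so $M<2/\delta^2$. Fix a maximal such family for each $\tau$ and $T$.

If $|F_T(x)|\le\delta A_T$, we approximate this block by zero. Otherwise, some $c$ in the family has $|c\cdot x|^T>\delta^2/2$. Let $\Pi=I-cc^\top$. Since $1-a^2\le-2\log|a|$,

$$|\Pi x|\le\rho:=\sqrt{\ell/T},\qquad\ell:=2\log(2/\delta^2).$$

Round $c\cdot x$ toward zero to a multiple $a$ of $\delta^3$, and put

$$u=\Pi g/\tau,\qquad\tilde x=ac+u.$$

Then $|u|\le\rho$, $|\tilde x|\le1$ and $|\tilde x-x|\le2\delta^3$. The polynomial $F_T$ is $2TA_T$-Lipschitz on the unit ball, so $|F_T(\tilde x)-F_T(x)|\le4\delta A_T$. It remains to approximate $G(u)$, where $G(\cdot)=F_T(ac+\cdot)$ is a polynomial on $E=c^\perp$.

**Step 3: Derivatives on a Cap** We claim that

$$|D^iG(u)|\le A_T\sqrt{i!}\,(6\ell/\rho)^i.\tag{6}$$

Let $\hat x=\tilde x/|\tilde x|$ and $Q=I-\hat x\hat x^\top$. Since $|\Pi\hat x|\le2\rho$, every vector $w$ satisfies $|\Pi w|\le2\rho|\hat x\cdot w|+|Qw|$. Thus $\Pi\preceq8\rho^2\hat x\hat x^\top+2Q$, and the same order holds for tensor powers.

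For a symmetric $k$-tensor $W$,

$$\big|W[\hat x^{\otimes(k-j)},Q^{\otimes j}]\big|^2\le|W|^2\Big/\binom kj,$$

because the $\binom kj$ placements of the factors $Q$ give orthogonal components of $W$ with equal norms.

For $i\le k$, the $i$th derivative of $x\mapsto W[x^{\otimes k}]$ at $\tilde x$, restricted to $c^\perp$, is $\frac{k!}{(k-i)!}W[\tilde x^{\otimes(k-i)},\Pi^{\otimes i}]$. Its squared norm is at most

$$|W|^2\Big(\frac{k!}{(k-i)!}\Big)^2\sum_{j=0}^i\binom ij\frac{(8\rho^2)^{i-j}2^j}{\binom kj}\ \le\ |W|^2\,i!\,(8\rho^2k^2+2k)^i.$$

Here we used $(k!/(k-i)!)^2/\binom kj\le i!\,k^{2i-j}$. For $k<2T$, we have $8\rho^2k^2+2k\le36\ell T=(6\ell/\rho)^2$. Summing over the block, where $\sum_k|\hat\phi_k(\tau)||W_k|\le A_T$, proves (6).

**Step 4: Approximating a Block** Put $\epsilon_j=\min(\rho,e_j/\tau)$. Take $q_j=\Pi p_j/\tau$ if $e_j/\tau\le\rho$, and $q_j=0$ otherwise. In both cases $|q_j(\xi)-u|\le\epsilon_j$.

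Apply Lemma A.1 with $A=A_T$, $\lambda=6\ell/\rho$, and $\alpha$ defined by $12\sqrt{m+1}\,\alpha\ell=d^{-\theta}$. Since $1/\rho\le\sqrt T$, the error in (4) is at most

$$\frac{2\sqrt T A_T}{\tau}\sum_{k\ge1}d^{-\theta k}e_{\lfloor m/k\rfloor}.$$

By (5), these errors sum over $T$ to at most $\frac23e'_m$. With the negligible errors, the total is at most $e'_m$ for large $d$.

**Step 5: The List** The law of $P$ depends only on $(p_0,\dots,p_m,\tau,T,c,a)$. For each such tuple, draw $\lceil2d\,e^{8(m+1)/\alpha^2}\rceil$ independent copies of $P$. For a given good $\xi$ and a given block, the probability that no copy satisfies (4) is at most $e^{-d}$. By Fubini, we can fix the draws so that all blocks succeed for a set of $\xi$ of probability $1-o(1)$.

The new list consists of $F(0)$ and all sums $\hat\phi_0(\tau)W_0+\sum_TP_T$. Here each $P_T$ is zero or one of the copies, and all blocks share the same $(p_0,\dots,p_m,\tau)$. There are $e^{o(d)}$ choices of the shared data. Since $\alpha^{-2}=O(d^{2\theta}\log^2d)$, each of the $O(\log d)$ blocks then has $\exp(O(d^{2\theta}\log^2d))$ choices. As $2\theta<1$, the list has size $e^{o(d)}$. ∎

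### A.4 Choosing from a List (Proposition 3.6)

Let $S$ be the event in the proposition, viewed as a subset of $\mathbb R^d$. Choose an integer $J$ with $((D+1)^2+1)/J\le\min(1,\varepsilon^2/16)$, and let $N=J^2$. Draw independent $z_{i,a}\sim\mathcal N(0,I_d)$ for $i\in[J]$ and $a\in[N]$, and form the grid

$$\xi_\nu=J^{-1/2}\sum_{i=1}^Jz_{i,\nu_i},\qquad\nu\in[N]^J.$$

Each $\xi_\nu$ is standard Gaussian. Applying Jensen's inequality $\mathbb EX^N\ge(\mathbb EX)^N$ once for each $i$ gives

$$\Pr[\xi_\nu\in S\text{ for all }\nu]\ge\Pr[S]^{N^J}.\tag{7}$$

Give $[N]^J$ the uniform probability measure. Let $\mathcal V$ be the span of the real functions on it that depend on at most $D$ coordinates. Let $Z$ be the $L^2$ distance from $\nu\mapsto h(\xi_\nu)$ to $\mathcal V^{d_{\rm out}}$. The map $\nu\mapsto p(\xi_\nu)$ lies in $\mathcal V^{d_{\rm out}}$, so the event in (7) implies

$$Z\le\|h_{>D}\|-\varepsilon\sqrt d.\tag{8}$$

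We show that (8) is exponentially unlikely. We have $\mathbb EZ^2=N^{-J}\operatorname{tr}(\Pi_{\mathcal V^\perp}C)$, where

$$C_{\nu\nu'}=\mathbb E\,h(\xi_\nu)\cdot h(\xi_{\nu'})=\sum_k\|h_k\|^2\Big(\frac{\#\{i:\nu_i=\nu'_i\}}J\Big)^k=\sum_k\|h_k\|^2\,\Pr[\nu_{I_k}=\nu'_{I_k}].$$

Here $I_k$ is the set of values taken by $k$ independent uniform draws from $[J]$.

For a fixed set $I$, the matrix with entries $\mathbf 1[\nu_I=\nu'_I]$ is $N^{J-|I|}$ times the orthogonal projection onto functions of $\nu_I$. In particular, its contribution to the trace is nonnegative. If $|I|>D$, the functions of $\nu_I$ that have mean zero in each coordinate of $I$ form a subspace of $\mathcal V^\perp$ of dimension $(N-1)^{|I|}$. The contribution to the normalized trace is then at least $(1-1/N)^{|I|}\ge1-1/J$.

For $k>D$, we have $\Pr[|I_k|>D]\ge1-(D+1)^2/J$. Since $\|h_{>D}\|^2\le d$, it follows that

$$\mathbb EZ^2\ge\|h_{>D}\|^2-\varepsilon^2d/16.$$

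Finally, $Z$ is a 1-Lipschitz function of $(z_{i,a})$, because each $h(\xi_\nu)$ is. For large $d$, this gives $\mathbb EZ\ge\sqrt{\mathbb EZ^2}-1\ge\|h_{>D}\|-\varepsilon\sqrt d/2$. Hence (8) has probability at most $e^{-\varepsilon^2d/8}$. By (7), the proposition holds with $c=\varepsilon^2/(8N^J)$. ∎

### A.5 The Polynomial Barrier (Theorem 3.2)

Choose $0<\theta<1/2$ with $\kappa-\theta(s+1)<1/2$. By passing to subsequences, we may assume either that $L$ is a constant at most $s$, or that $L\ge s+1$ for all $d$. Write $D=D(s,L)$.

Suppose first that $L$ is constant. The map $g^1$ is affine, and $\mathbb E|g^1-\beta^1|^2\le R_1^2$. So it has profile $e_0=R_1\log d$ and $e_m=R_1d^{-\kappa}$ for $1\le m\le D$. By (2), all $|g^l|$ are polynomially bounded with probability $1-o(1)$. We can therefore apply Proposition 3.5 to each layer. The degree-$D$ entry of the resulting profile of $f$ is

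$$3^LR_2\cdots R_{L+1}\sum_{k_1,\dots,k_L\ge1}d^{-\theta(k_1+\cdots+k_L)}\,e_{\lfloor D/(k_1\cdots k_L)\rfloor}.\tag{9}$$

The terms with $k_1\cdots k_L\le D$ contribute $O(1)$. By the definition of $D$, all other terms have $k_1+\cdots+k_L\ge s+1$. They contribute $O(d^{\kappa-\theta(s+1)}\log d)=o(\sqrt d)$.

If $L\ge s+1$, then $D=0$. Apply the same argument to the first $s+1$ nonlinear layers, which gives a list of constants. Pass these constants through the remaining layers. By (2), this multiplies the error by at most the product of the remaining $R_l$. The error is again $O(d^{\kappa-\theta(s+1)}\log d)$.

In both cases, with probability $1-o(1)$, $f(\xi)$ is within $o(\sqrt d)$ of one of $e^{o(d)}$ polynomials of degree at most $D$. Apply Proposition 3.6 to each of them, after rescaling by a fixed bound on the Lipschitz constant of $h$. By a union bound, for every fixed $\varepsilon>0$,

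$$|f(\xi)-h(\xi)|\ge\|h_{>D}\|-\varepsilon\sqrt d\quad\text{with probability }1-o(1).$$

Since $\|h_{>D}\|=O(\sqrt d)$, the theorem follows. ∎

### A.6 The Exact Risk (Theorem 3.3)

**Lower Bound** For Lipschitz $\psi$, apply Theorem 3.2 to $h(\xi)=(\psi(\xi_j))_j$, for which $\|h_{>D}\|^2=d\|\psi_{>D}\|^2$. The square root of the optimal normalized risk and $\|\psi_{>D}\|$ are both 1-Lipschitz in $\psi\in L^2$. Lipschitz functions are dense, so the bound extends to all $\psi$. Theorem 3.2 allows $L$ to depend on $d$, so it also covers the infimum over depths.

**Construction** It suffices to treat each fixed $L$. If $s<L$, use the constant predictor, which costs $O(\sqrt d)$. Otherwise, choose $k_1,\dots,k_L$ attaining $D=D(s,L)$. Put $D_1=1$ and $D_{l+1}=k_lD_l$. For $l\le L$, we aim for the state

$$\bar g^l=\Big(\tfrac1{\sqrt2};\ \ \gamma_l\,d^{-1/2}\xi_j^i\ \text{ for }j\le d,\ 1\le i\le D_l\Big),$$

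padded with zeros to a common rank. The constant $\gamma_l$ is chosen so that $\mathbb E|\bar g^l|^2=1$, and it does not depend on $d$. The first coordinate always comes from the bias. The input layer produces $\bar g^1$ exactly, with $R_1=O(1)$.

Since $\phi$ is Lipschitz and not affine, it is not a polynomial. So we can fix $q\ge\max_lk_l$ with $\hat\phi_q(1)\ne0$.

Each power $\xi_j^i$ with $1\le i\le D_{l+1}$ is a product of at most $k_l$ of the powers stored in $\bar g^l$. Multiplying by copies of the constant coordinate makes this a monomial of degree exactly $q$. For $l<L$, the nonconstant part of $\bar g^{l+1}$ therefore equals $W[(\bar g^l)^{\otimes q}]$, where $W$ has $O(d)$ nonzero entries of size $O(d^{(k_l-1)/2})$. Thus $|W|=O(d^{k_l/2})$.

For $l=L$, form the outputs $\psi_{\le D}(\xi_j)$ in the same way, where $\psi_{\le D}=\psi-\psi_{>D}$. This takes $|W|=O(d^{(k_L+1)/2})$ and a bias of norm $O(\sqrt d)$.

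By (3), there is a $v$ of norm $|W|/|\hat\phi_q(1)|$ that realizes the layer

$$g\longmapsto\frac{\hat\phi_q(|g|)}{\hat\phi_q(1)\,|g|^q}\,W[g^{\otimes q}].\tag{10}$$

The total cost is $O(d^{(s+1)/2})=o(d^\kappa)$.

**Error** Consider the event that $\max_j|\xi_j|\le\log d$ and that each average $\frac1d\sum_j\xi_j^{2i}$, $i\le D$, is within $d^{-1/4}$ of its mean. By moment bounds for independent sums, its complement has probability smaller than any fixed inverse power of $d$.

On this event, we claim that every coordinate of $\sqrt d\,(g^l-\bar g^l)$ is at most $d^{-1/4}(\log d)^{O(1)}$ in absolute value. This is clear for $l=1$. If it holds at layer $l$, then $|g^l|$ is within $d^{-1/4}(\log d)^{O(1)}$ of 1, and so is the scalar factor in (10). Each nonconstant rescaled coordinate of the next layer is a constant times this factor times a product of at most $k_l$ rescaled coordinates. Those have size $(\log d)^{O(1)}$, which proves the claim. The same argument gives $\max_j|f_j-\psi_{\le D}(\xi_j)|=o(1)$.

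Off the event, $|f|\le d^{O(1)}(1+|\xi|)$ by (2), so the contribution to the squared error vanishes by Cauchy–Schwarz. Hence the normalized risk tends to $\|\psi_{>D}\|^2$.

**Finitely Many Rows** It remains to put each $v$ in the form (1). Project its coordinates onto the closed span of the functions $\omega\mapsto\phi(\omega\cdot b)$, $b\in\mathbb R^r$. This leaves the layer unchanged and does not increase $\|v\|$. Then approximate the projection in $L^2$ by a finite sum $A^\top\phi(B\omega)$. For each fixed $d$, (2) shows that the changes in risk and cost can be made arbitrarily small. ∎
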